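# The rate–efficiency function of distributed identification of large-scale MISO FIR systems with white Gaussian inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The amount of communication needed to identify a multiple-input-single-output (MISO) finite impulse response (FIR) system is studied. The $m$ inputs and the noise are independent, white and Gaussian, each input is measured by a separate module, and the signal-to-noise ratio is at most $P$. Modules send on average $R$ nats per sample, and each receives at most $D$. The record length tends to infinity first, and then $m\to\infty$ with $D\to\infty$ and $D/m\to0$. In this limit the optimal minimax efficiency, relative to central least squares, is determined exactly: it is the concave envelope of $R\mapsto(1+\min\{P,m\}e^{-2R})^{-1}$. The converse covers all protocols with a prescribed schedule, on any topology and with any number of rounds. The optimum is attained by sending local predictions to a fusion center that returns a prediction error. For large $P$, efficiency $\eta_0\in(0,1)$ costs asymptotically $\frac{\eta_0}{2}\log_2\min\{P,m\}$ bits per module and sample.

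## 1. Introduction

Identification of a dynamic network can often be reduced to MISO problems (Van den Hof et al., 2013). In a large network, the inputs of such a problem are measured at different locations. Steentjes, Lazar and Van den Hof (2018) therefore attach an identification module to every input, and ask which signals these modules have to share. In their scheme, each module sends a local prediction to a fusion center, and the center returns the prediction error.

They also note that uncorrelated inputs allow each subsystem to be identified consistently on its own, but with a larger variance. For such inputs, then, cooperation serves to reduce variance. This raises the question of how much communication a given reduction costs, and whether predictions are the right signals to send.

Related results fall into two classes. The first is multiterminal estimation, initiated by Zhang and Berger (1988) and surveyed by Han and Amari (1998). At a positive rate per sample, this theory mainly provides achievable variances. Hadar and Shayevitz (2018) construct estimators of Gaussian correlations. The closest sharp result is that of Hadar et al. (2019), who find the minimax constant for one correlation coefficient, two interacting terminals and unlimited samples. For many terminals, Rahmani et al. (2025) determine the cost of covariance estimation up to logarithmic factors, and arXiv:2612.12417 obtains the order of the total communication for sparse feature-distributed regression.

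The second class concerns the distributed computation of sums. There, modular and lattice codes can outperform ordinary quantization (Körner and Marton, 1979; Krithivasan and Pradhan, 2009; Wagner, 2011), and a factor $\log m$ appears in lossy averaging (Su and El Gamal, 2010). Converses for computation do not transfer directly to identification, because an estimator is not obliged to reconstruct any signal.

In this work, we determine the whole trade-off between rate and minimax accuracy for independent white Gaussian inputs and noise, in the limit of a long record and then many modules. The receive rate of a module is assumed to be large, but small compared with $m$. The optimal efficiency is $\eta(\min\{P,m\},R)$, where

$$
\eta(P,R):=\sup_{0<\tau\le1}\left[\frac{\tau}{1+Pe^{-2R/\tau}}+\frac{1-\tau}{1+P}\right].\tag{1}
$$

It does not depend on the FIR order, and it is attained with the architecture of Steentjes et al. Further rounds and direct links between modules bring no gain in this limit. The restriction on the receive rate is essential: if a module can listen to all the others, a different scheme can do much better.

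The main work lies in the converse. It rests on a decomposition of the lost Fisher information over groups of modules, a dimension-free stability estimate for Stam's inequality, and a matrix supermartingale that controls interaction.

## 2. Preliminaries and problem formulation

Logarithms are natural and information is measured in nats. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\preceq$ for the semidefinite order, $A_+$ for the positive part of a symmetric matrix, and $\circ$ for the entrywise product. The symbol $Z$ denotes a standard Gaussian vector independent of all variables introduced before it.

### 2.1 Concepts from estimation and information theory

Besides elementary properties of entropy, we use the following facts.

* **(F1)** Let a scalar parameter have a smooth prior density that vanishes at the ends of its supporting interval and has Fisher information $c_0<\infty$. Let the observation have a density that is smooth in the parameter, with Fisher information $J$. Then every estimator has Bayes mean square error at least $1/(\mathbb EJ+c_0)$. This is the van Trees inequality (Gill and Levit, 1995).
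* **(F2)** If $\mathbb E\|X\|^2<\infty$, then (Guo et al., 2005)
$$I(X;X+\sqrt\lambda Z)=\frac12\int_\lambda^\infty\mathbb E\operatorname{tr}\operatorname{Cov}(X\mid X+\sqrt\mu Z)\,\frac{d\mu}{\mu^2}.$$
* **(F3)** For probability measures $\mu,\mu_0$, we have $\mathbb E_\mu g\le \mathrm{KL}(\mu\|\mu_0)+\log\mathbb E_{\mu_0}e^{g}$. This is the Donsker–Varadhan inequality.
* **(F4)** For fixed $r>0$, the unit ball of $\mathbb R^N$ can be covered by $e^{Nr+o(N)}$ balls of radius $e^{-r}$ (Rogers, 1963).
* **(F5)** A uniform quantizer with step $b$ and subtractive uniform dither has an error that is uniform on $[-b/2,b/2]$ and independent of its input (Schuchman, 1964).

### 2.2 Prediction error set-up

Consider

$$
y(t)=\sum_{i=1}^m\varphi_i^\top(t)\theta_i+v(t),\qquad \varphi_i(t):=\operatorname{col}\big(u_i(t),\dots,u_i(t-d+1)\big),
$$

for $t=1,\dots,N$. The variables $u_i(t)$, $2-d\le t\le N$, and $v(t)$ are independent and $\mathcal N(0,1)$. Other known variances are covered by scaling. In stacked form,

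$$y=\sum_i\Phi_i\theta_i+v=\Phi\theta+v.$$

There are $n:=md$ parameters, and each column of $\Phi$ is $\mathcal N(0,I_N)$. We assume $\|\theta\|^2\le P$, which bounds the signal-to-noise ratio. The central least squares estimator has asymptotic covariance $I_n/N$.

### 2.3 Problem formulation

Module $\mathcal I_i$ measures the record $u_i$, and the fusion center $\mathcal B$ measures $y$. All nodes share a random seed $\rho$, independent of the data.

**Definition 2.1.** A *protocol* consists of finitely many steps. In each step, a prescribed node sends a symbol from a prescribed finite alphabet to a prescribed set of nodes. The symbol is a measurable function of $\rho$, the sender's record and the symbols the sender has received. Its cost is the logarithm of the alphabet size.

Let $NR_j$ be the total cost of the symbols sent by $\mathcal I_j$. The protocol has *rates* $(R,D)$ if $m^{-1}\sum_jR_j\le R$ and the symbols received by any one module cost at most $ND$. The sequence of all symbols is denoted by $\Pi$. The estimate $\hat\theta_i$ is computed by $\mathcal I_i$ or by $\mathcal B$.

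Memory and computation are unrestricted. The *optimal efficiency* is

$$
\mathcal E_N:=\frac{n/N}{\inf\ \sup_{\|\theta\|^2\le P}\mathbb E\|\hat\theta-\theta\|^2},
$$

where the infimum is over protocols with rates $(R,D)$ and over estimators. The problem is to determine $\mathcal E_N$ for large $N$ and $m$. Throughout, $P,R>0$, and

$$\bar P:=\min\{P,m\},\qquad f_P(r):=(1+Pe^{-2r})^{-1}.$$

**Lemma 2.2.** *The function $\eta(P,\cdot)$ in (1) is nondecreasing, and is the least concave majorant of $f_P$ on $[0,\infty)$. Moreover,*

$$
|\eta(P,R)-\eta(P',R')|\le|\log(P/P')|+|R-R'|,\tag{2}
$$

$$
\lim_{P\to\infty}\ \sup_{R\ge0}\big|\eta(P,R)-\min\{1,2R/\log P\}\big|=0.\tag{3}
$$

*Proof.* See Appendix A.

## 3. Distributed estimation algorithm

The algorithm applies one weighted prediction error correction to a rough initial estimate. Let $D\ge3$, $\gamma:=11e^{-D}<1$ and $\tau\in(0,1]$. The *gain* of a vector $x$ is the integer $g(x):=\lfloor\|x\|\rfloor+1$.

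**(i) Initialization.** Let $N_0:=\lceil N^{3/4}\rceil$. The center broadcasts $y(1),\dots,y(N_0)$, clipped to $[-N,N]$ and rounded to multiples of $1/N$. From these values, $\mathcal I_i$ computes $N_0^{-1}\sum_{t\le N_0}\varphi_i(t)y(t)$. It projects the result on the ball of radius $\sqrt P$ to obtain $\bar\theta_i$.

The first $N_0+d$ samples are then discarded. Since their number is $o(N)$, we keep the notation $N,y,\Phi$ for the rest. Fix a set $T$ of $\lfloor\tau N\rfloor$ remaining sample times.

**(ii) Local predictions.** Module $\mathcal I_j$ describes $\bar x_j:=\Phi_j\bar\theta_j$ on $T$. We denote the reconstruction by $\hat x_j$, extended by zero outside $T$, and put $q_j:=\bar x_j-\hat x_j$. There are two variants.

*Variant A.* Fix $r>0$ with $\tau r<R$. Module $\mathcal I_j$ sends the gain of $\bar x_j|_T$. It divides $\bar x_j|_T$ by this gain, multiplies it by an independent shared random sign, and sends the index of a ball from (F4) that contains the result. The center undoes the sign and the scaling. With $w(t):=f_P(r)$ on $T$ and $w(t):=f_P(0)$ elsewhere, put

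$$
\varepsilon:=w\circ\Big(y-\sum_j\hat x_j\Big),\qquad c_i:=w\circ q_i .
$$

*Variant B.* Fix $\delta\in(0,\frac12)$, let $Q:=\lceil2\sqrt m/\delta^2\rceil$, and require $\tau\log Q\le R$. For $t\in T$, module $\mathcal I_j$ quantizes $\bar x_j(t)$ as in (F5), with step $2\pi/(\delta Q)$ and independent dithers. It sends the cell index modulo $Q$, so that the center knows $\hat x_j(t)$ modulo $2\pi/\delta$. This is the modular idea of Körner and Marton (1979). With $w$ the indicator of $T$, put

$$
\varepsilon(t):=\frac{w(t)}{\delta\chi}\sin\Big(\delta\big(y(t)-\textstyle\sum_j\hat x_j(t)\big)\Big),\qquad c_i:=0 .
$$

Here $\chi:=\mathbb E\cos\big(\delta(v(t)+\sum_jq_j(t))\big)$, $t\in T$, is a known constant by (F5).

**(iii) Prediction error.** The center rounds each entry of $\varepsilon$, independently and without bias, to one of the two neighbouring multiples of $\gamma g(\varepsilon)/\sqrt N$. It broadcasts the result $\hat\varepsilon$.

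**(iv) Update.** With $W:=\sum_tw(t)$, module $\mathcal I_i$ computes

$$
\bar\theta_i+W^{-1}\Phi_i^\top(\hat\varepsilon-c_i)\tag{4}
$$

and projects it on the ball of radius $\sqrt P$ to obtain $\hat\theta_i$.

If a gain exceeds $N$, a default symbol is sent instead. All alphabets are therefore finite.

**Proposition 3.1.** *For all $m,d,P,R$, all $D\ge3$ and all $\delta\in(0,\frac12)$,*

$$
\liminf_{N\to\infty}\mathcal E_N\ge\frac{1}{1+31e^{-2D}}\max\left\{\eta(P,R),\ (1-3\delta^2)\min\Big\{1,\frac{R}{\log\lceil2\sqrt m/\delta^2\rceil}\Big\}\right\}.
$$

*Proof.* See Appendix B.

## 4. Efficiency analysis

We now bound the efficiency of an arbitrary protocol with rates $(R,D)$.

### 4.1 Information lost by a protocol

Fix $0<p<P/m$. Let $\Theta_p$ be the set of $\theta$ with $\|\theta\|^2<P$ for which every subsystem has a frequency response of squared modulus greater than $p$ at all frequencies. This set is open. It is nonempty, since it contains $\theta_j=(b,0,\dots,0)^\top$ with $p<b^2<P/m$.

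Let $a$ be a column of $\Phi_i$. The score of the complete data for the corresponding parameter is $a^\top v$. Hence the Fisher information of $(u_i,y,\Pi,\rho)$ for this parameter is

$$
J_a(\theta)=N-\mathbb E\operatorname{Var}(a^\top v\mid u_i,y,\Pi,\rho).\tag{5}
$$

Define $\bar J(\theta):=(nN)^{-1}\sum_aJ_a(\theta)\le1$, where the sum is over all columns of $\Phi$.

**Lemma 4.1.** *If $\bar J\le\beta$ on $\Theta_p$ for all $N$ and all protocols with rates $(R,D)$, then $\limsup_N\mathcal E_N\le\beta$.*

*Proof.* The estimate $\hat\theta_i$ is a function of $(u_i,y,\Pi,\rho)$. Given $\rho$, the density of this observation is an integral of the Gaussian data density over a set that does not depend on $\theta$. It is therefore smooth in $\theta$.

Put a product of $\cos^2$ priors on a fixed cube in $\Theta_p$. Apply (F1) to each coordinate, conditionally on the others, and then use Jensen's inequality. The Bayes risk is at least $n/(N\beta+c_0)$, with $c_0$ independent of $N$. ∎

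Fix $\theta\in\Theta_p$. The covariance of $\Phi_j\theta_j$ is Toeplitz with symbol greater than $p$. On an enlarged probability space we can thus write

$$\Phi_j\theta_j=x_j+o_j,\qquad x_j\sim\mathcal N(0,pI_N)\text{ independent of }o_j,$$

where the triples $\xi_j:=(u_j,x_j,o_j)$ are independent of each other and of $(v,\rho)$.

A *group* is a set $H$ of $k$ modules. For such a group, write $v=\sum_{j\in H}v_j$ with independent $v_j\sim\mathcal N(0,I_N/k)$, generated from $v$ and fresh randomness. Put

$$y_j:=x_j+v_j,\qquad x_H:=\sum_{j\in H}x_j,\qquad \xi_H:=(\xi_j)_{j\in H}.$$

Let $\mathcal F_s^H$ be generated by $\rho$, $(\xi_j)_{j\notin H}$, $(o_j,y_j)_{j\in H}$ and the first $s$ symbols. Let $\mathcal F^H$ be the last of these $\sigma$-fields. Observe that $y$ is $\mathcal F_0^H$-measurable. Finally, let $\Pi_H$ be the symbols sent or received by members of $H$, and put

$$\Lambda_H:=\big(\rho,\Pi_H,(o_j,y_j)_{j\in H}\big).$$

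**Lemma 4.2.**

*(a) Given $\mathcal F_s^H$, the $\xi_j$, $j\in H$, are independent. The conditional law of $\xi_j$ changes only in steps where $\mathcal I_j$ sends, and its final value is a function of $\Lambda_H$. Given $\mathcal F^H_0$, $x_j$ is Gaussian with covariance $(1/p+k)^{-1}I_N$.*

*(b) $I(x_j;\Pi\mid\mathcal F_0^H)\le NR_j$ for $j\in H$.*

*(c) $\sum_{i\notin H}I(u_i;\Lambda_H,\xi_H)\le kND$.*

*Proof.* We use the rectangle property of protocols (Kushilevitz and Nisan, 1997). For fixed $\rho$, the records $(y,u_1,\dots,u_m)$ that produce given first $s$ symbols form a product $\mathcal A_0\times\dots\times\mathcal A_m$. The factor $\mathcal A_j$ depends only on $\rho$ and the symbols sent or received by $\mathcal I_j$, and changes only when $\mathcal I_j$ sends.

Given $\mathcal F_0^H$, the output and the inputs outside $H$ are fixed, and the $\xi_j$, $j\in H$, are independent with laws $\operatorname{Law}(\xi_j\mid o_j,y_j)$. Conditioning on the symbols restricts each of these laws to $u_j\in\mathcal A_j$. This proves (a).

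For (b), apply the chain rule over the steps. By (a), only the steps in which $\mathcal I_j$ sends contribute, and each contributes at most its cost.

The inputs are independent, so the sum in (c) is at most $I((u_i)_{i\notin H};\Lambda_H,\xi_H)$. The variables $\rho,\xi_H,(y_j)_{j\in H}$ are jointly independent of $(u_i)_{i\notin H}$. Given these variables, $\Pi_H$ is determined by the symbols received from outside $H$, which cost at most $kND$. ∎

For $\lambda>0$, define

$$
C_H(\lambda):=\operatorname{Cov}(x_H\mid\mathcal F^H,x_H+\sqrt\lambda Z),\qquad e_H(\lambda):=N^{-1}\mathbb E\operatorname{tr}C_H(\lambda)\le\lambda .
$$

The next result shows that the uncertainties left in different groups add up to a loss of Fisher information.

**Proposition 4.3.** *Let $\mathcal H$ be a family of at least two disjoint groups of size $k$. Let $\delta\in(0,1)$ and $0<\lambda\le(1-\delta)/|\mathcal H|$. Then*

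$$
\bar J(\theta)\le1-\sum_{H\in\mathcal H}e_H(\lambda)+\frac km\Big(1+\frac{2D}\delta\Big).
$$

*Proof.* Put $\lambda':=\lambda/(1-\delta)\le\frac12$. Fix $i$ and a column $a$ of $\Phi_i$.

*Step 1: splitting the noise.* We introduce auxiliary variables that make the groups conditionally independent, as in converses for multiterminal source coding (Oohama, 1998; Wagner and Anantharam, 2008). Using fresh randomness, write $v=z_0+\sum_Hz_H$ with independent

$$z_H\sim\mathcal N(0,\lambda'I_N),\qquad z_0\sim\mathcal N\big(0,(1-|\mathcal H|\lambda')I_N\big).$$

Let $\mathcal G$ be generated by the following variables:

* $\rho$, $\Pi$, $z_0$ and all $o_j$;
* $\xi_j$ for the modules in no group;
* $(\xi_H,z_H)$ for the group containing $i$, if there is one;
* $w_H:=x_H+z_H$ for the groups $H\not\ni i$.

Then $u_i$, $y$ and $v+\sum_{H\not\ni i}x_H$ are $\mathcal G$-measurable, even without $\Pi$. By the rectangle property, the $\xi_H$ with $H\not\ni i$ are independent given $\mathcal G$. The conditional law of $\xi_H$ depends only on $\rho$, $\Pi_H$, $(o_j)_{j\in H}$ and $w_H$. Further conditioning reduces expected variance, so

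$$
N-J_a\ge\mathbb E\operatorname{Var}(a^\top v\mid\mathcal G)=\sum_{H\not\ni i}\mathbb E\operatorname{Var}(a^\top x_H\mid\mathcal G)\ge\sum_{H\not\ni i}\mathbb E\operatorname{Var}(a^\top x_H\mid\mathcal F^H,w_H).
$$

The vector $b_H:=z_H-\lambda'v$ is $\mathcal N(0,\lambda'(1-\lambda')I_N)$ and independent of $v$. It is thus independent of $(x_H,\mathcal F^H)$. Moreover,

$$
w_H=\lambda'\sum_{j\in H}y_j+(1-\lambda')x_H+b_H .
$$

Given $\mathcal F^H$, therefore, $w_H$ is an observation of $x_H$ in independent noise of variance $\lambda'/(1-\lambda')\ge\lambda'$. Hence

$$
N-J_a\ge\sum_{H\not\ni i}\mathbb E\,a^\top C_H(\lambda')a.\tag{6}
$$

*Step 2: removing the direction $a$.* The protocol might make $C:=C_H(\lambda')$ small in the direction $a$, but only by informing the group about $a$. By Lemma 4.2(a), $C$ is a function of $(\Lambda_H,\xi_H,Z)$. Thus

$$I(a;C)\le\iota_{iH}:=I(u_i;\Lambda_H,\xi_H).$$

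Put $\beta:=\delta/\lambda$. Apply (F3) conditionally on $C$, with $\mu_0=\mathcal N(0,I_N)$ and $g(a)=-\beta a^\top Ca/2$. Since $\log(1+x)\ge x/(1+x)$,

$$
\mathbb E\,a^\top Ca\ge\frac{\mathbb E\log\det(I+\beta C)-2\iota_{iH}}{\beta}\ge\mathbb E\operatorname{tr}C(I+\beta C)^{-1}-\frac{2\iota_{iH}}\beta .
$$

The matrix $C(I+\beta C)^{-1}$ is the conditional error covariance of the best affine estimate of $x_H$ from one further observation with noise variance $1/\beta$. Because $1/\lambda'+\beta=1/\lambda$, the two observations together are equivalent to one with noise variance $\lambda$. Consequently,

$$
\mathbb E\,a^\top Ca\ge Ne_H(\lambda)-2\lambda\iota_{iH}/\delta .
$$

Insert this in (6), average over $i$ and $a$, and use Lemma 4.2(c). We obtain

$$
1-\bar J\ge\Big(1-\frac km\Big)\sum_He_H(\lambda)-\frac{2|\mathcal H|\lambda kD}{\delta m}.
$$

The claim follows from $\sum_He_H(\lambda)\le|\mathcal H|\lambda\le1$. ∎

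### 4.2 Large signal-to-noise ratio

Proposition 4.3 can be applied at many noise levels $\lambda$. An efficient protocol must keep $e_H(\lambda)/\lambda$ small at all of them, and every level costs rate.

**Proposition 4.4.** *If $0<\delta\le\frac13$ and $\delta\bar P>2$, then*

$$
\limsup_{N\to\infty}\mathcal E_N\le\frac{2R+\log2}{\log(\delta\bar P/2)}+2\delta+\frac{1+2D/\delta}m .
$$

*Proof.* Take groups $\{j\}$ of size one, and put $p_1:=p/(1+p)$. As $p\uparrow P/m$, we have $mp_1\to Pm/(P+m)\ge\bar P/2$. We may thus assume $\ell:=\log(\delta mp_1)>0$. By Lemma 4.2, the chain rule and data processing,

$$
\frac N2\log\Big(1+\frac{p_1}\lambda\Big)-NR_j\le I(x_j;x_j+\sqrt\lambda Z\mid\mathcal F^{\{j\}})\le\frac N2\log\Big(1+\frac{p_1}\lambda\Big).
$$

Use the left inequality at $\lambda=1/m$ and the right one at $\lambda=\delta p_1$. With $\bar e:=m^{-1}\sum_je_{\{j\}}$, (F2) gives

$$
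\int_{1/m}^{\delta p_1}\frac{\bar e(\lambda)}\lambda\,\frac{d\lambda}\lambda\ge\log(mp_1)-\log\frac2\delta-2R=\ell-\log2-2R .
$$

The measure $d\lambda/\lambda$ has mass $\ell$ on this interval. Hence some $\lambda\in[1/m,\delta p_1]$ satisfies

$$\bar e(\lambda)/\lambda\ge1-(2R+\log2)/\ell.$$

Let $\mathcal H$ consist of the $\lfloor(1-\delta)/\lambda\rfloor$ singletons with the largest $e_{\{j\}}(\lambda)$. This number lies between $2$ and $m$, and $|\mathcal H|\lambda\ge1-2\delta$. Therefore

$$
\sum_He_H(\lambda)\ge(1-2\delta)\frac{\bar e(\lambda)}{\lambda}\ge1-2\delta-\frac{2R+\log2}\ell .
$$

Apply Proposition 4.3 and Lemma 4.1, and let $p\uparrow P/m$. ∎

### 4.3 Bounded signal-to-noise ratio

For the exact curve, we must show that a sum of many quantization errors is as harmful as Gaussian noise. Central limit theorems for Fisher information, such as that of Johnson and Barron (2004), use assumptions like a Poincaré inequality. Here the conditional laws are chosen by the protocol, and their dimension $N$ is far larger than the number of summands. The following estimate needs only second moments.

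Fix an integer $L\ge2$. For a random vector $X\in\mathbb R^N$, define

$$
\mathsf F(X):=N-\mathbb E\operatorname{tr}\operatorname{Cov}(X\mid X+Z),\qquad\mathsf K(X):=\mathbb E\operatorname{Cov}(X\mid X+\sqrt LZ).
$$

The number $\mathsf F(X)\in[0,N]$ is the Fisher information of $X+Z$, and $0\preceq\mathsf K(X)\preceq LI$.

**Lemma 4.5.** *Let $X_1,\dots,X_L\in\mathbb R^N$ be independent with finite second moments, and put*

$$\Delta:=\frac1L\sum_j\mathsf F(X_j)-\mathsf F\Big(L^{-1/2}\sum_jX_j\Big).$$

*Then $\Delta\ge0$, and*

$$
\frac1L\sum_j\mathsf F(X_j)\le\operatorname{tr}\Big(I+\frac1L\sum_j\mathsf K(X_j)\Big)^{-1}+3\sqrt{NL\Delta}+9L\Delta .
$$

*Proof.* See Appendix C.

The inequality $\Delta\ge0$ is due to Stam (1959). The use of Hermite expansions to study near-equality in it goes back to Brown (1982).

**Proposition 4.6.** *Let $L\ge2$, $k:=L^{L^3+2}$, $m\ge2k$, and*

$$P':=\Big[\Big(1-\frac1L\Big)\Big(\frac1P+\frac km\Big)+\frac1L\Big]^{-1}.$$

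*Then*

$$
\limsup_{N\to\infty}\mathcal E_N\le\eta(P',R)+\frac{9+(2P')^{-1/2}}L+\frac{2k(1+LD)}m .
$$

*Proof.* We prove this bound for $\bar J$, with $mp$ in place of $P$ in the definition of $P'$. Lemma 4.1 and the limit $p\uparrow P/m$ then give the result.

Take $\lfloor m/k\rfloor$ disjoint groups of size $k$, with $\delta:=1/L$ and $\lambda:=(1-\delta)k/m$. Fix one group $H$. Put $X_j:=\sqrt{k/\lambda}\,x_j$, and $X_G:=|G|^{-1/2}\sum_{j\in G}X_j$ for $G\subseteq H$. We evaluate $\mathsf F$ and $\mathsf K$ under the conditional law given $\mathcal F^H$, under which the $X_j$ are independent. Then

$$
e_H(\lambda)=\lambda\big(1-\mathbb E\,\mathsf F(X_H)/N\big).\tag{7}
$$

Write $K_j:=\mathsf K(X_j)$ and $K_G:=|G|^{-1}\sum_{j\in G}K_j$.

*Step 1: a level with near-equality.* Partition $H$ in a nested way into blocks of size $L^l$, for $0\le l\le L^3+2$. Let $V_l\in[0,1]$ be the average of $\mathbb E\,\mathsf F(X_G)/N$ over the blocks of level $l$. By Lemma 4.5, $V_l$ is nonincreasing. Hence $V_l-V_{l+1}\le L^{-3}$ for some $l$ with $2\le l\le L^3+1$.

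For any block $G$, the observation $X_G+\sqrt LZ$ can be formed from individual observations $X_j+\sqrt LZ_j$, $j\in G$. Thus $\mathsf K(X_G)\succeq K_G$. Apply Lemma 4.5 to the $L$ sub-blocks of each block of level $l+1$, and average. Jensen's inequality and $3/L+9/L^2\le8/L$ give

$$
\frac{\mathbb E\,\mathsf F(X_H)}N\le V_l\le\operatorname*{avg}_G\frac{\mathbb E\operatorname{tr}(I+K_G)^{-1}}N+\frac8L.\tag{8}
$$

Here $G$ ranges over the blocks of level $l+1$. These are deterministic and have size at least $L^3$.

*Step 2: the rate bounds the determinant.* Let $Y_j:=X_j+\sqrt LZ$. By Lemma 4.2(a), $X_j$ is Gaussian with covariance $P'I$ given $(\mathcal F_0^H,Y_j)$. By Lemma 4.2(b),

$$I(X_j;\Pi\mid\mathcal F_0^H,Y_j)\le I(X_j;\Pi\mid\mathcal F_0^H)\le NR_j.$$

The Gaussian maximum entropy bound therefore yields

$$
\tfrac N2\log(2\pi eP')-NR_j\le h(X_j\mid\mathcal F^H,Y_j)\le\tfrac12\mathbb E\log\det(2\pi eK_j).
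$$

Let $R_G$ be the average of $R_j$ over $G$. Since $\log\det$ is concave,

$$
\mathbb E\log\det K_G\ge N\log P'-2NR_G.\tag{9}
$$

*Step 3: interaction cannot inflate common directions.* The bound (9) alone would allow small eigenvalues of $K_G$ to be offset by eigenvalues above $P'$. We exclude this by following the protocol step by step.

Let $K_j^s:=\mathbb E[\operatorname{Cov}(X_j\mid\mathcal F_s^H,Y_j)\mid\mathcal F_s^H]$. This process starts at $P'I$, ends at $K_j$, and satisfies $0\preceq K_j^s\preceq LI$. Define

$$
A_j^s:=K_j^{s-1}-\mathbb E[K_j^s\mid\mathcal F_{s-1}^H],\qquad\Xi_j^s:=K_j^s-\mathbb E[K_j^s\mid\mathcal F_{s-1}^H].
$$

By the law of total covariance, $A_j^s\succeq0$. Hence

$$
\mathbb E\|K_j^s\|^2=\mathbb E\|K_j^{s-1}-A_j^s\|^2+\mathbb E\|\Xi_j^s\|^2\ge\mathbb E\|K_j^{s-1}\|^2-2L\,\mathbb E\operatorname{tr}A_j^s+\mathbb E\|\Xi_j^s\|^2 .
$$

Sum over $s$ and use $\|K_j\|^2\le L\operatorname{tr}K_j$. This gives

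$$
\sum_s\mathbb E\|\Xi_j^s\|^2\le2L\,\mathbb E\operatorname{tr}\Big(K_j+\sum_sA_j^s\Big)=2LNP' .
$$

By Lemma 4.2(a), $\Xi_j^s=0$ unless $\mathcal I_j$ sends in step $s$. The martingale differences $\Xi_j^s$ are therefore mutually orthogonal over both $j$ and $s$. So $\Xi:=|G|^{-1}\sum_{j\in G}\sum_s\Xi_j^s$ satisfies $\mathbb E\|\Xi\|^2\le2LNP'/|G|$. Since $K_G-P'I\preceq\Xi$, monotonicity of eigenvalues gives

$$
\mathbb E\operatorname{tr}(K_G-P'I)_+\le\sqrt N\,\mathbb E\|\Xi\|\le N\sqrt{2P'}/L.\tag{10}
$$

This bound does not depend on the number of rounds.

*Step 4: combining the bounds.* For an eigenvalue $\kappa$ of $K_G$, put $r(\kappa):=\max\{0,\frac12\log(P'/\kappa)\}$. Then

$$
\frac1{1+\kappa}\le f_{P'}(r(\kappa))\le\eta(P',r(\kappa)),\qquad r(\kappa)\le\frac12\log\frac{P'}\kappa+\frac{(\kappa-P')_+}{2P'} .
$$

By (9) and (10), the expected average of $r(\kappa)$ over the eigenvalues is at most $R_G+(2P')^{-1/2}/L$.

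Let $\alpha:=k|\mathcal H|/m\in[1-k/m,1]$. The average rate of the modules in the groups is at most $R/\alpha$. Now (8), Jensen's inequality and (2) imply

$$
\operatorname*{avg}_{H\in\mathcal H}\frac{\mathbb E\,\mathsf F(X_H)}N\le\eta(P',R/\alpha)+\frac{8+(2P')^{-1/2}}L .
$$

Concavity gives $\alpha\,\eta(P',R/\alpha)\le\eta(P',R)$. Since $|\mathcal H|\lambda=(1-1/L)\alpha$, equation (7) yields

$$
\sum_He_H(\lambda)\ge1-\frac km-\eta(P',R)-\frac{9+(2P')^{-1/2}}L .
$$

Proposition 4.3 completes the proof. ∎

### 4.4 The optimal efficiency

**Theorem 4.7.** *Consider the white Gaussian model of Section 2.2 and the protocols of Definition 2.1. Let $d\ge1$, $P>0$, $R>0$ and $D$ depend on $m$ in any way such that $D\to\infty$ and $D/m\to0$. Then*

$$
\lim_{m\to\infty}\ \limsup_{N\to\infty}\ \big|\mathcal E_N-\eta(\min\{P,m\},R)\big|=0 .
$$

*The algorithm of Section 3 attains this efficiency in the same limit. The upper bound on $\mathcal E_N$ uses only $D/m\to0$, and the lower bound uses only $D\to\infty$.*

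*Proof.* For the lower bound, apply Proposition 3.1. If $P\le m$, use its first term. If $P>m$, use its second term, which is

$$(1-3\delta^2)\min\{1,2R/\log m\}+o(1)$$

uniformly in $R$. Then use (3) and let $\delta\to0$.

For the upper bound, it suffices to treat subsequences on which $P\to P_\infty\in[0,\infty]$. By Lemma 4.1, we always have $\limsup_N\mathcal E_N\le1$.

If $P_\infty=0$, then $\eta(P,R)\ge1/(1+P)\to1$, and the bound follows.

If $P_\infty=\infty$, then $\bar P\to\infty$. For fixed $\delta$, Proposition 4.4 gives

$$\limsup_N\mathcal E_N\le\min\{1,2R/\log\bar P\}+2\delta+o(1).$$

Use (3) and let $\delta\to0$.

If $0<P_\infty<\infty$, apply Proposition 4.6 with $L$ fixed. Its last term tends to zero, and $P'\to[(1-1/L)/P_\infty+1/L]^{-1}$. Use (2) and let $L\to\infty$. ∎

**Corollary 4.8.** *Under the assumptions of Theorem 4.7, let also $P\to\infty$, and let $\eta_0\in(0,1)$. The optimal efficiency tends to $\eta_0$ if and only if*

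$$R=\big(\tfrac12\eta_0+o(1)\big)\log\min\{P,m\}.$$

*Proof.* Combine Theorem 4.7 with (3). ∎

The condition $D/m\to0$ cannot be weakened to $D=O(m)$. For $P=m$ and $R=1$, the formula in Theorem 4.7 tends to zero, whereas the following holds.

**Proposition 4.9.** *If $R>\log2$ and $D>m\log2$, then $\liminf_N\mathcal E_N\ge2/\pi$ for every $P$.*

*Proof.* After step (i) of Section 3, every module broadcasts the signs of its inputs. All nodes then know the instrument matrix $\Psi:=\operatorname{sign}(\Phi)$. Module $\mathcal I_j$ sends $\bar\theta_j$ and $\Psi^\top\Phi_j\bar\theta_j$ to the center, clipped at $N^2$ and rounded to multiples of $1/N$. This costs $O(\log N)$ nats and changes the risk below by $o(1/N)$. The center outputs

$$\bar\theta+\sqrt{\pi/2}\,N^{-1}\Psi^\top(y-\Phi\bar\theta).$$

Its error is

$$
\big(\sqrt{\pi/2}\,N^{-1}\Psi^\top\Phi-I\big)(\theta-\bar\theta)+\sqrt{\pi/2}\,N^{-1}\Psi^\top v .
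$$

The matrix in the first term has mean square $O(1/N)$ and is independent of $\bar\theta$. By (11) below, that term has mean square $o(1/N)$. The second term has mean square $\pi n/(2N)$. ∎

## 5. Numerical example

We evaluate the limiting efficiency (1) for $P=100$, a signal-to-noise ratio of 20 dB. Identifying each subsystem separately gives efficiency $1/101$. The tangent from $(0,f_P(0))$ touches $f_P$ at about $4.53$ bits, where the efficiency is $0.84$.

| Bits per module and sample | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| All predictions quantized, $f_P$ | 0.04 | 0.14 | 0.39 | 0.72 | 0.91 | 0.98 |
| Optimum, $\eta$ | 0.19 | 0.38 | 0.56 | 0.74 | 0.91 | 0.98 |

Below $4.53$ bits, it is optimal to describe a common fraction of the predictions at $4.53$ bits each and to omit the rest. At one bit per sample, this reduces the worst-case mean square error by a factor of five compared with quantizing all predictions.

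## 6. Conclusions

For MISO FIR systems with independent white Gaussian inputs and noise, we have determined the minimax efficiency of distributed identification as a function of the rate. The result holds in the limit of a long record and then many modules, with receive rates $1\ll D\ll m$. In this regime, exchanging local predictions and a prediction error is optimal among all protocols with a prescribed schedule.

The algorithm that attains the optimum works on blocks of data and is not recursive. Proposition 4.4 and Proposition 3.1 are explicit for finite $m$, but Proposition 4.6 is informative only for extremely large $m$. We have not determined the trade-off for bounded $D$, for $D$ proportional to $m$, or for correlated or closed-loop inputs.

## Appendix A. Proof of Lemma 2.2

The function $f_P$ is increasing and bounded. It is convex for $r\le\frac12\log P$ and concave afterwards. If $P\le1$, it is concave on $[0,\infty)$ and $\eta=f_P$.

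If $P>1$, a line through $(0,f_P(0))$ touches $f_P$ from above at some $r_0>\frac12\log P$. The function equal to this line on $[0,r_0]$ and to $f_P$ afterwards is the least concave majorant. It bounds every convex combination in (1), and for $R>0$ it is attained by $\tau=\min\{1,R/r_0\}$.

Inequality (2) follows from $|\partial f_P/\partial r|\le\frac12$ and $|\partial f_P/\partial\log P|\le\frac14$.

For (3), let $P>1$ and $\delta\in(0,1)$. Choosing $R/\tau=\max\{R,\frac{1+\delta}2\log P\}$ gives

$$
\eta(P,R)\ge\frac1{1+P^{-\delta}}\min\Big\{1,\frac{2R}{(1+\delta)\log P}\Big\}.
$$

Conversely, $f_P(r)\le P^{-\delta}+2r/((1-\delta)\log P)$ for all $r\ge0$, as one sees by considering $r$ below and above $\frac{1-\delta}2\log P$. This affine bound passes to $\eta$, and $\eta\le1$. Let $P\to\infty$ and then $\delta\to0$. ∎

## Appendix B. Proof of Proposition 3.1

All estimates are for $N\to\infty$, uniformly in $\|\theta\|^2\le P$.

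*Rates.* Step (i) and the gains cost $o(N)$. The send rate is at most $R$ for large $N$, by construction.

The integer vector in step (iii) has norm at most $\sqrt N(1/\gamma+1)$. Place a unit cube around each such vector and compare volumes. Their number is at most

$$\big[\sqrt{2\pi e}\,(1/\gamma+3/2)\big]^N\le(10.4/\gamma)^N.$$

Thus the receive rate is below $D$ for large $N$.

A gain exceeds $N$ with exponentially small probability, and $\hat\theta$ is bounded. Ignoring the default symbols therefore changes the risk by $o(1/N)$. The final projection does not increase the error, so it suffices to analyze (4).

*Error decomposition.* Put $\tilde\theta:=\theta-\bar\theta$. Up to negligible clipping and rounding, step (i) averages $d$-dependent variables with mean $\theta_i$ and bounded moments. Hence

$$
\mathbb E\|\tilde\theta\|^4=O(N_0^{-2})=O(N^{-3/2}).\tag{11}
$$

Moreover, $\tilde\theta$ is independent of the retained data. Define $\nu_i$ by $\varepsilon-c_i=w\circ(\Phi\tilde\theta)+\nu_i$. We show below that, for every column $a$ of $\Phi_i$,

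$$
\mathbb E(a^\top\nu_i)^2\le AW+o(N),\qquad\mathbb E\|\varepsilon\|^2\le AW+o(N).\tag{12}
$$

Here $A=1$ in Variant A, and $A=(1+\delta^2)/(1-\delta^2)^2\le(1-3\delta^2)^{-1}$ in Variant B.

The error of (4) in the coordinate belonging to $a$ is

$$
\big[(W^{-1}\Phi^\top\operatorname{diag}(w)\Phi-I)\tilde\theta\big]_a+W^{-1}a^\top\nu_i+W^{-1}a^\top(\hat\varepsilon-\varepsilon).
$$

The matrix in the first term is centered, has mean square $O(1/N)$, and is independent of $\tilde\theta$. That term has mean square $o(1/N)$.

The last term is centered given everything except the rounding in step (iii). Its mean square is at most

$$
\frac{\gamma^2}{4NW^2}\,\mathbb E\big[\|a\|^2(\|\varepsilon\|+1)^2\big]\le\frac{\gamma^2}4\,\frac{AW+o(N)}{W^2}.
$$

Here we used that $\|a\|^2/N\to1$ in mean square and $\mathbb E\|\varepsilon\|^4=O(N^2)$.

The risk is therefore at most $(1+\gamma^2/4)An/W+o(1/N)$, and $\gamma^2/4\le31e^{-2D}$. In Variant A, $W/N\to\tau f_P(r)+(1-\tau)f_P(0)$. In Variant B, $W/N\to\tau$. Optimizing over $\tau$ and $r$ gives the proposition. It remains to prove (12).

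*Variant A.* Here $\nu_i=w\circ(v+\sum_{j\ne i}q_j)$. Given $\bar\theta$, the $q_j$ are independent. They are centered, by the symmetry of $\bar x_j$ and the random signs. Also, $\nu_i$ is independent of $a$ given $\bar\theta$.

On $T$ we have $\|q_j|_T\|\le e^{-r}(\|\bar x_j|_T\|+1)$, and outside $T$ we have $q_j=\bar x_j$. Since $\mathbb E\|\bar\theta\|^2\le P+o(1)$,

$$
\begin{aligned}
\mathbb E(a^\top\nu_i)^2=\mathbb E\|\nu_i\|^2&\le|T|f_P(r)^2(1+Pe^{-2r})+(N-|T|)f_P(0)^2(1+P)+o(N)\\
&=W+o(N).
\end{aligned}
$$

The same calculation with $q_i$ included bounds $\mathbb E\|\varepsilon\|^2$, because $\mathbb E\|\Phi\tilde\theta\|^2=o(N)$.

*Variant B.* For $t\in T$, put $z(t):=v(t)+\sum_jq_j(t)$ and $s(t):=(\Phi\tilde\theta)(t)$. By (F5), the $z(t)$ are independent, symmetric, and independent of $(\Phi,\bar\theta)$. Their variance is

$$1+\frac{m\pi^2}{3\delta^2Q^2}\le1+\delta^2.$$

In particular, $\chi\ge1-\delta^2$. On $T$ we have $\varepsilon=\sin(\delta(z+s))/(\delta\chi)$. The inequality $|\sin x|\le|x|$ gives the second bound in (12). Entrywise on $T$,

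$$
\nu_i=\frac{\sin\delta z}{\delta\chi}+\frac{(\sin\delta z)(\cos\delta s-1)+(\cos\delta z-\chi)\sin\delta s}{\delta\chi}+\frac{\sin\delta s-\delta s}\delta .
$$

Take the inner product of each term with $a$.

* The first gives a mean square of at most $AW$.
* Given $(\Phi,\bar\theta)$, the second has independent centered entries of size $O(|s(t)|)$. It gives a mean square of $O(N\,\mathbb E\|\tilde\theta\|^2)=o(N)$.
* The entries of the third are at most $s(t)^2$ in absolute value. By (11), it gives a mean square of $O(N^2\,\mathbb E\|\tilde\theta\|^4)=O(N^{1/2})$.

The triangle inequality in $L^2$ proves the first bound in (12). ∎

## Appendix C. Proof of Lemma 4.5

Write $\|U\|_2^2:=\mathbb E\|U\|^2$, and let the subscript $\Sigma$ denote summation over $j$. Let $Z_1,\dots,Z_L$ be independent standard Gaussian vectors, independent of the $X_j$. Define

$$
\zeta_j:=\mathbb E[Z_j\mid X_j+Z_j],\qquad M_j:=\mathbb E\zeta_j\zeta_j^\top=\mathbb E\zeta_jZ_j^\top,\qquad M:=M_\Sigma/L .
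$$

Then $0\preceq M_j\preceq I$ and $\operatorname{tr}M_j=\mathsf F(X_j)$. Put

$$\psi:=\mathbb E[Z_\Sigma\mid X_\Sigma+Z_\Sigma]=\mathbb E[\zeta_\Sigma\mid X_\Sigma+Z_\Sigma].$$

The $\zeta_j$ are independent and centered, so Pythagoras' theorem gives

$$
\|\zeta_\Sigma-\psi\|_2^2=\sum_j\mathsf F(X_j)-L\,\mathsf F(X_\Sigma/\sqrt L)=L\Delta.\tag{13}
$$

In particular, $\Delta\ge0$.

*The function $\psi$ is almost linear in the noise.* Decompose

$$\zeta_j=g_j+M_jZ_j+r_j,\qquad g_j:=\mathbb E[\zeta_j\mid X_j].$$

Then $\mathbb E[r_j\mid X_j]=0$ and $\mathbb E r_jZ_j^\top=0$. The three terms are orthogonal, and hence

$$
\|g_j\|_2^2\le\operatorname{tr}M_j-\operatorname{tr}M_j^2\le N/4.\tag{14}
$$

Expand $r_j=\sum_{|\alpha|\ge1}c_{j\alpha}(X_j)H_\alpha(Z_j)$ in orthonormal Hermite polynomials. For $|\alpha|=1$, the coefficients are centered. Let $\mathsf E_0$ be conditional expectation given $(X_1,\dots,X_L,Z_\Sigma)$. Mehler's formula gives $\mathsf E_0H_\alpha(Z_j)=L^{-|\alpha|/2}H_\alpha(Z_\Sigma/\sqrt L)$. Thus

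$$
\|\mathsf E_0r_\Sigma\|_2^2=\sum_\alpha L^{-|\alpha|}\Big\|\sum_jc_{j\alpha}(X_j)\Big\|_2^2\le\frac1L\|r_\Sigma\|_2^2 .
$$

The inequality uses independence for $|\alpha|=1$, and the Cauchy–Schwarz inequality for $|\alpha|\ge2$.

Now consider

$$U:=\zeta_\Sigma-g_\Sigma-MZ_\Sigma=\sum_j(M_j-M)Z_j+r_\Sigma.$$

The two terms on the right are orthogonal, and $\mathsf E_0$ annihilates the first. Hence $\|\mathsf E_0U\|_2^2\le\|U\|_2^2/L$. On the other hand, $\mathsf E_0\psi=\psi$, so

$$\|U-\mathsf E_0U\|_2=\|\zeta_\Sigma-\mathsf E_0\zeta_\Sigma\|_2\le\|\zeta_\Sigma-\psi\|_2.$$

With (13), this yields $\|U\|_2^2\le2L\Delta$. Therefore

$$
\|\psi-g_\Sigma-MZ_\Sigma\|_2\le3\sqrt{L\Delta}.\tag{15}
$$

*Passing to the noise level $L$.* Let $\mathsf E_j$ be conditional expectation given $X_j+Z_\Sigma$ and $(X_l)_{l\ne j}$. It fixes $\psi$, $M(X_j+Z_\Sigma)$, and $g_l$ for $l\ne j$. Apply the orthogonal projection $1-\mathsf E_j$ inside (15). The result is

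$$\|(1-\mathsf E_j)(MX_j-g_j)\|_2\le3\sqrt{L\Delta}.$$

Since $Z_\Sigma\sim\mathcal N(0,LI)$ and the other $X_l$ are independent of $(X_j,Z_\Sigma)$, the vector $(1-\mathsf E_j)X_j$ has covariance $\mathsf K(X_j)$. Thus

$$
\big(\operatorname{tr}M\mathsf K(X_j)M\big)^{1/2}\le\|g_j\|_2+3\sqrt{L\Delta}.
$$

Square this, use (14), and average over $j$. Put $S:=I+L^{-1}\sum_j\mathsf K(X_j)$. Because $L^{-1}\sum_j\operatorname{tr}M_j^2\ge\operatorname{tr}M^2$, we obtain

$$
\operatorname{tr}MSM\le\operatorname{tr}M+3\sqrt{NL\Delta}+9L\Delta .
$$

Finally, $\|S^{1/2}M-S^{-1/2}\|^2\ge0$ gives $2\operatorname{tr}M-\operatorname{tr}MSM\le\operatorname{tr}S^{-1}$. Adding the last two inequalities proves the lemma. ∎
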